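# ON DOMINANCE BY A GROUP OF DESTINATIONS IN ASYMMETRIC DISTANCE FERMAT–WEBER PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

By the dominance theorem, a destination solves the Fermat–Weber problem if its weight is at least the skewness of the distance times the remaining weight. We determine all gauges on $\mathbb R^n$ for which this extends to groups, in the sense that a dominant group of radius $r$ keeps an optimal site within distance $\kappa r$, with $\kappa$ depending on the gauge only. This happens exactly when the dual unit ball, reflected and divided by the skewness, lies in a polytope consisting of "sharp" points of the dual unit ball. The same condition characterises the uniformly robust gauges of Comăneci and Plastria. In particular, in every dimension a norm is uniformly robust iff it is polyhedral. For skewed norms the condition becomes a local test, and some smooth asymmetric gauges turn out to be uniformly robust.

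**Keywords:** Dominance theorem, continuous location problems, asymmetric distance, uniform robustness, convex analysis.

## 1. Introduction

Few conclusions about a minisum location problem can be drawn from the weights alone. The best known is due to Witzgall [10]: under any metric, a destination carrying at least half of the total weight is an optimal site. Plastria [7, theorem 9] found the asymmetric counterpart for smooth skewed norms. A destination is optimal when its weight is at least $s$ times the sum of the other weights, where the skewness $s$ is the largest ratio between the lengths of a trip and of its return trip. Under strict inequality it is the only optimal site. More general asymmetric distances were treated in [8].

These results require the dominant weight to sit at a single point. A town or a cluster of observations is only approximately a point, so one would like a dominant group of radius $r$ to keep the optimum within a fixed multiple of $r$. Bounds of this type are used in robust statistics, see Lopuhaä and Rousseeuw [6] for Euclidean distance and Comăneci and Plastria [3] for gauges. Their constants, however, tend to infinity as the weights approach the dominance threshold.

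The work closest to ours is [3]. There a gauge is called *uniformly robust* if, for each sample, all corruptions below the threshold leave the optimum in one bounded set. It is shown that polyhedral gauges are uniformly robust, that locally strictly convex norms are not, and that a uniformly robust norm in the plane is polyhedral. This leaves undecided the general norms in dimension three and higher, and the general asymmetric gauges in dimension two and higher.

In this paper we settle both cases by one necessary and sufficient condition on the dual unit ball (theorem 10). We also show that uniform robustness, whose bound may depend on the sample in any way, always implies a bound $\kappa r$ that is independent of the number, the positions and the weights of the destinations. For $r=0$ this is the conclusion of the dominance theorem. The characterisation of this bound allows a second gauge for the destinations outside the group.

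Section 2 collects the convex analysis we need. Section 3 introduces sharp points, and section 4 shows that they govern linearly perturbed Fermat–Weber problems. Section 5 contains the dominance theorem, its forms for norms and skewed norms, and examples.

## 2. Preliminaries on convex sets

Our reference for convex analysis is Rockafellar [9]. We write $\|\cdot\|$ for the Euclidean norm, $U$ for its closed unit ball, and dist for Euclidean distance. A nonempty compact convex set $F$ has support function $h_F(x)=\max_{y\in F}\langle x,y\rangle$, and $\partial h_F(x)$ is the set of maximisers. We will use the formulae

$$\operatorname{dist}(y,F)=\max_{u\in U}\,\big(\langle u,y\rangle-h_F(u)\big),\tag{1}$$

$$\lim_{R\to\infty}\big(h_F(Rv+u)-Rh_F(v)\big)=h_{\partial h_F(v)}(u).\tag{2}$$

The second one expresses the directional derivative of $h_F$ at $v$ [9, theorem 23.4].

Throughout, $\gamma$ is a gauge on $\mathbb R^n$, i.e. a finite sublinear function that is positive away from the origin. Its dual gauge is $\gamma^{\rm d}$, and $K=\partial\gamma(0)$ is the dual unit ball. Thus $\gamma=h_K$ and $0\in\operatorname{int}K$.

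For $p\in K$ let $F(p)$ be the face of $K$ that has $p$ in its relative interior, and put

$$\gamma_p(x)=\gamma(x)-\langle p,x\rangle\ge0,\qquad V(p)=\{v\mid\gamma_p(v)=0\}.$$

Then $V(p)$ is the normal cone of $K$ at $p$. If $p'\in F(p)$, then $F(p')\subset F(p)$ and $V(p)\subset V(p')$.

Points $p_0,\dots,p_m\in K$ form a *chain* if $F(p_0)\subset\dots\subset F(p_m)$. If $q$ is a convex combination of a chain and its last nonzero coefficient is that of $p_i$, then $F(q)=F(p_i)$ by [9, theorem 6.1].

**LEMMA 1**

Let $F$ be compact and convex, $p\in\operatorname{ri}F$ and $\Lambda=\operatorname{span}(F-p)$. There is a finite set $E$ such that, for every $u\in U$, the convex hull of $\bigcup_{a\in E}\partial h_F(u-a)$ is a neighbourhood of $p$ in $p+\Lambda$.

*Proof*

We may assume $p=0$ and $\Lambda\ne\{0\}$. Choose $\alpha,\rho>0$ with $\alpha U\cap\Lambda\subset F\subset\rho U$, and let $R>4\rho/\alpha$. Take a finite $E$ such that every point of norm $R$ is within distance 1 of $E$.

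Given $u\in U$ and a unit vector $d\in\Lambda$, there is an $a\in E$ with $\|u-a-Rd\|\le2$. Each $g\in\partial h_F(u-a)$ then satisfies

$$R\langle g,d\rangle\ge h_F(u-a)-2\rho\ge R\alpha-4\rho>0.$$

So the convex hull in question lies in no halfspace $\{y\in\Lambda\mid\langle y,d\rangle\le0\}$, and the claim follows by separation. □

**LEMMA 2**

If a nonempty convex set $Q$ lies in a finite union $X$ of polytopes, then $Q\subset P\subset X$ for some polytope $P$.

*Proof*

The complement of a polytope is a finite union of open halfspaces. Hence the complement of $X$ is a finite union of nonempty open convex sets. For each of them there is a closed halfspace that misses it and contains $Q$. The intersection $P$ of these halfspaces lies in $X$, so it is bounded. □

## 3. Sharp points of the dual unit ball

We call $p\in K$ *sharp* if there is a vector $v$ such that

$$\operatorname{dist}(y,F(p))\le\langle v,p-y\rangle\quad\text{for all }y\in K.\tag{3}$$

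In that case $\partial\gamma(v)=F(p)$. In the terminology of Burke and Ferris [1], $F(p)$ is a set of weak sharp minima of a linear function on $K$. A *sharp polytope* is a polytope all of whose points are sharp points of $K$.

**EXAMPLE 1**

Interior points of $K$ are sharp, with $v=0$. If $K$ is a polytope, all its points are sharp: a large multiple of a vector exposing $F(p)$ satisfies (3) at the vertices, hence everywhere by convexity. A corner of a planar $K$ is sharp, whether or not the adjacent arcs are straight. For $n\ge2$ an ellipsoid has no sharp boundary point.

Inequality (3) can also be read off from the gauge itself.

**LEMMA 3**

Let $F=\partial\gamma(v)$ and $\varepsilon>0$. The following are equivalent:

(i) $\varepsilon\operatorname{dist}(y,F)\le\gamma(v)-\langle v,y\rangle$ for all $y\in K$.

(ii) $\gamma(v+u)=\gamma(v)+h_F(u)$ whenever $\|u\|\le\varepsilon$.

They imply $\partial\gamma(v+u)=\partial h_F(u)\subset F$ for $\|u\|<\varepsilon$.

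*Proof*

The inequality $\ge$ in (ii) always holds. The reverse one says that $\langle u,y\rangle-h_F(u)\le\gamma(v)-\langle v,y\rangle$ for all $y\in K$ and $u\in\varepsilon U$, which by (1) is (i). The last assertion follows by taking subdifferentials in (ii). □

We say that $\gamma$ is *conical at* $v$ if these conditions hold for some $\varepsilon>0$. Property (ii) is unaffected by adding a linear function to $\gamma$.

**LEMMA 4**

If $p$ is sharp, there is a finite set $E$ such that

$$p\in\operatorname{conv}\bigcup_{a\in E}\partial\gamma(x-a)\quad\text{for every }x\in V(p)+U.$$

*Proof*

Let $F=F(p)$, let $v$ satisfy (3), and let $E_0$ be given by lemma 1. Choose $R>1+\max_{a\in E_0}\|a\|$. Write $x=\nu+u$ with $\nu\in V(p)$ and $u\in U$.

By lemma 3, each $g\in\partial h_F(u-a)$ with $a\in E_0$ maximises $\langle Rv+u-a,\cdot\rangle$ on $K$. As $g\in F$, it also maximises $\langle\nu,\cdot\rangle$ on $K$. Therefore $g\in\partial\gamma(x-a+Rv)$, and $E=E_0-Rv$ has the required property. □

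The next lemma produces sharp points from a boundedness property.

**LEMMA 5**

Let $p\in K$ and $e\in\mathbb R^n$. Suppose that for each finite set $D$ there is a number $L$ such that, for every $x\in V(p)+U$, some $x'\in LU$ satisfies

$$\langle e,x'\rangle\ge\langle e,x\rangle\quad\text{and}\quad\gamma_p(x'-a)\le\gamma_p(x-a)\ \text{ for all }a\in D.\tag{4}$$

Then for some $\tau>0$ the point $p^+=p+\tau e$ is a sharp point of $K$, and $p\in F(p^+)$. In particular, if $e=0$ then $p$ is sharp.

*Proof*

Translate $K$ so that $p=0$. Its support function becomes $h=\gamma_p$; we will not use that the origin is interior. Write $V=V(p)=\{v\mid h(v)=0\}$. Taking $x=R\nu$ in (4) and letting $R\to\infty$ shows that $\langle e,\nu\rangle\le0$ for all $\nu\in V$. Put

$$V'=\{\nu\in V\mid\langle e,\nu\rangle\ge0\}=V\cap e^\perp,\qquad\Lambda=(V')^\perp,\qquad F=K\cap\Lambda.$$

Then $e\in\Lambda$ and $0\in F$. Let $\pi$ be the orthogonal projection onto $\Lambda$.

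Fix $v\in\operatorname{ri}V'$. Since $V'$ spans $\Lambda^\perp$, there is an $\varepsilon>0$ with $v+(\varepsilon U\cap\Lambda^\perp)\subset V'$. Consequently

$$\varepsilon\|y-\pi y\|\le-\langle v,y\rangle\quad\text{for all }y\in K.\tag{5}$$

In particular $F=\partial h(v)$ is a face of $K$.

*Step 1: $\tau e$ is interior to $F$ relative to $\Lambda$, for some $\tau>0$.*

We first show that $e$ is interior, relative to $\Lambda$, to the cone generated by $F$. If not, separation gives a nonzero $u\in\Lambda$ with $h_F(u)=0$ and $\langle e,u\rangle\ge0$. Apply (4) with $D=\{0,-u\}$ and $x=Rv$, and let $x^*$ be a cluster point of the points $x'$ as $R\to\infty$. By (2),

$$\langle e,x^*\rangle\ge0,\qquad h(x^*)\le0,\qquad h(x^*+u)\le h_F(u)=0.$$

Thus both $x^*$ and $x^*+u$ belong to $V'$. This gives $u\in\Lambda^\perp$, a contradiction.

So $F$ spans $\Lambda$. The relative interior of the cone generated by $F$ consists of the positive multiples of points of $\operatorname{ri}F$ [9, theorem 6.6 and corollary 6.8.1], which proves the claim. For $p^+=\tau e$ we now have $F(p^+)=F\ni0$.

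*Step 2: $p^+$ is sharp.*

Let $E$ be given by lemma 1 for $F$ and $p^+$. Put $D=E\cup\{0\}$ and let $L$ be the corresponding bound. For $u\in U\cap\Lambda$ apply (4) to $x=Rv+u$, and again let $R\to\infty$. We obtain $x^*\in LU$ with

$$\langle p^+,x^*-u\rangle\ge0\quad\text{and}\quad h(x^*-a)\le h_F(u-a)\ \text{ for all }a\in D.\tag{6}$$

For $a\in E$ and $g\in\partial h_F(u-a)$ it follows that $\langle g,x^*-a\rangle\le\langle g,u-a\rangle$, and hence

$$\langle g-p^+,x^*-u\rangle\le0.$$

The convex hull of these points $g$ is a neighbourhood of $p^+$ in $\Lambda$. Therefore $\pi x^*=u$.

Now (6) with $a=0$ yields, for every $y\in K$,

$$\langle u,\pi y\rangle-h_F(u)\le-\langle x^*,y-\pi y\rangle\le L\|y-\pi y\|.$$

The number $L$ does not depend on $u$. So (1), applied within $\Lambda$, gives $\operatorname{dist}(\pi y,F)\le L\|y-\pi y\|$. With (5) and $\langle v,p^+\rangle=0$ we conclude that

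$$\operatorname{dist}(y,F)\le\frac{L+1}{\varepsilon}\langle v,p^+-y\rangle\quad\text{for all }y\in K.\qquad\square$$

## 4. Linearly perturbed Fermat–Weber problems

For a nonempty finite set $D\subset\mathbb R^n$ let $\Delta(D)$ be the set of nonnegative weight vectors on $D$ with sum 1. For $w\in\Delta(D)$ and $q\in K$ consider

$$\min_{x\in\mathbb R^n}\ \sum_{a\in D}w_a\gamma(x-a)-\langle q,x\rangle.\tag{7}$$

In section 5 the vector $q$ will represent the pull of the destinations outside $D$. Up to a constant the objective equals $\sum_aw_a\gamma_q(x-a)$, so optimal solutions exist when $q\in\operatorname{int}K$.

As in [7, lemma 5], $x$ is optimal iff

$$q=\sum_{a\in D}w_ag_a\quad\text{for some }g_a\in\partial\gamma(x-a).\tag{8}$$

If $D\subset U$, then $\langle y-g_a,x-a\rangle\le0$ gives

$$\langle y-g_a,x\rangle\le\|y-g_a\|\quad\text{for all }y\in K.\tag{9}$$

Averaging over $a$ and maximising over $y$ we find

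$$\gamma_q(x)\le\operatorname{diam}K.\tag{10}$$

This bounds $x$ as long as $q$ stays away from the boundary of $K$. Inside a sharp polytope a bound persists up to the boundary.

**LEMMA 6**

For every sharp polytope $P$ there is a number $\kappa$ such that all optimal solutions of (7) lie in $\kappa U$ whenever $D\subset U$, $w\in\Delta(D)$ and $q\in P\cap\operatorname{int}K$.

*Proof*

By barycentric subdivision, $q=\sum_{l=0}^m\lambda_lp_l$ with positive coefficients of sum 1, where $p_0,\dots,p_m$ are the barycentres of an increasing sequence of faces of $P$. A face of $K$ containing the barycentre of a face of $P$ contains that whole face. So the $p_l$ form a chain. Write $F_l=F(p_l)$; then $F_m=F(q)=K$. Only finitely many chains occur, so it suffices to find a bound that depends on the chain.

Let $x$ and the $g_a$ satisfy (8). The affine function $\psi(y)=\gamma(x)-\langle x,y\rangle$ is nonnegative on $K$. Put $\beta_l=\max_{F_l}\psi$. Then $\beta_0\le\dots\le\beta_m$, and $\gamma(x)=\psi(0)\le\beta_m$. We bound the $\beta_l$ one after the other.

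Because $p_l\in\operatorname{ri}F_l$ and $0\le\psi\le\beta_l$ on $F_l$, there are $\alpha,M>0$, depending on the chain only, such that

$$\psi(p_l)\ge\alpha\beta_l,\qquad|\psi(y)-\psi(y')|\le M\beta_l\|y-y'\|\quad(y,y'\in F_l).\tag{11}$$

Let $v_l$ satisfy (3) for $p_l$. Enlarge $M$ so that it exceeds $\operatorname{diam}K$ and all the numbers $\langle v_i,p_i-p_l\rangle$. By (10) and (11), $\alpha\beta_0\le\psi(q)\le M$.

Now let $i<m$ and $\mu=\sum_{l>i}\lambda_l>0$. Let $\bar g_a$ be the point of $F_i$ nearest to $g_a$, and put $\bar q=\sum_aw_a\bar g_a\in F_i$. Since $\langle v_i,p_i-p_l\rangle=0$ for $l\le i$, sharpness gives

$$\sum_aw_a\|g_a-\bar g_a\|\le\langle v_i,p_i-q\rangle\le M\mu.$$

Hence $\|q-\bar q\|\le M\mu$. By (9) with $y=\bar g_a$, also $\psi(q)-\psi(\bar q)\le M\mu$.

The point $q'=\sum_{l\le i}\lambda_lp_l+\mu p_i$ lies in $F_i$, and $\|q-q'\|\le M\mu$. By (11), $\psi(\bar q)-\psi(q')\le2M^2\beta_i\mu$. Altogether

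$$\mu(\alpha\beta_{i+1}-\beta_i)\le\sum_{l>i}\lambda_l\big(\psi(p_l)-\psi(p_i)\big)=\psi(q)-\psi(q')\le M\mu+2M^2\beta_i\mu.$$

Dividing by $\mu$ gives $\alpha\beta_{i+1}\le M+(1+2M^2)\beta_i$. This bounds $\beta_m$, hence $\gamma(x)$, hence $\|x\|$. □

For the converse we expand a convergent family of points of $Q$ along its successive directions of approach. This device is known from the theory of higher order tangents, see Cabrer and Mundici [2].

**LEMMA 7**

Let $Q\subset K$ be nonempty, compact and convex. Suppose that for each finite set $D$ there is a number $L$ such that, for all $q\in Q$ and $x\in\mathbb R^n$, some $x'\in LU$ satisfies

$$\gamma_q(x'-a)\le\gamma_q(x-a)\quad\text{for all }a\in D.\tag{12}$$

Then $Q$ is contained in a sharp polytope.

*Proof*

By lemma 2 it suffices to cover $Q$ by finitely many sharp polytopes. Suppose this is impossible. Then the sets $Q\setminus P$, with $P$ a sharp polytope, have the finite intersection property. So they all belong to some ultrafilter $\mathcal U$ on $Q$. Limits in this proof are taken along $\mathcal U$, and every bounded function of $q$ has one. "Almost all $q$" means all $q$ in some member of $\mathcal U$.

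For $j=0,1,2,\dots$ we construct a chain of affinely independent sharp points $p_0,\dots,p_j$ with the following property. Decompose

$$q=\sum_{i=0}^j\lambda_i(q)p_i+z(q),\qquad\sum_{i=0}^j\lambda_i(q)=1,$$

with $z(q)$ orthogonal to all $p_i-p_0$. Then, for each $i$,

$$\lambda_i(q)>0\ \text{ for almost all }q,\qquad\lim\frac{\|z(q)\|}{\lambda_i(q)}=0.\tag{13}$$

For $j=n+1$ this contradicts affine independence.

Start with $p_0=\lim q\in Q$. This point is sharp by lemma 5 with $e=0$. Here $\lambda_0=1$ and $z=q-p_0$, so (13) holds.

Suppose $p_0,\dots,p_j$ have been found. They form a chain of sharp points, and sharpness of a point depends only on its face. So their convex hull is a sharp polytope, and almost all $q$ lie outside it. By (13), $z(q)\ne0$ for almost all $q$. Define the unit vector

$$e=\lim z(q)/\|z(q)\|.$$

We check the hypothesis of lemma 5 for $p_j$ and $e$. Given $D$, enlarge it by the sets that lemma 4 provides for $p_0,\dots,p_j$, and let $L$ be the bound for the enlarged set. Fix $x\in V(p_j)+U$. For each $q$ choose $x'(q)\in LU$ as in (12), and put $d(q)=x'(q)-x$. This is a bounded function of $q$. For $a\in D$ and $g\in\partial\gamma(x-a)$ we have

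$$\langle g,d(q)\rangle\le\gamma(x'(q)-a)-\gamma(x-a)\le\langle q,d(q)\rangle.\tag{14}$$

Since $V(p_j)\subset V(p_i)$, lemma 4 shows that each $p_i$ is a convex combination of such subgradients $g$. Hence $\langle q-p_i,d(q)\rangle\ge0$ for all $i\le j$. On the other hand,

$$\sum_{i=0}^j\lambda_i(q)\langle q-p_i,d(q)\rangle=\langle z(q),d(q)\rangle.$$

So for almost all $q$

$$\langle z(q),d(q)\rangle\ge0,\qquad0\le\langle q-p_j,d(q)\rangle\le\frac{\|z(q)\|}{\lambda_j(q)}\|d(q)\|.$$

Let $x'=\lim x'(q)\in LU$. The first inequality gives $\langle e,x'-x\rangle\ge0$. The second, with (13) and (14), gives $\gamma(x'-a)-\gamma(x-a)\le\langle p_j,x'-x\rangle$ for all $a\in D$. This is (4).

Lemma 5 now yields a sharp point $p_{j+1}=p_j+\tau e$, with $\tau>0$, that extends the chain. Affine independence is preserved because $e$ is orthogonal to all $p_i-p_0$ with $i\le j$.

Finally put $t=\langle z,e\rangle$. In the new decomposition the coefficient of $p_{j+1}$ is $t/\tau$, that of $p_j$ is $\lambda_j-t/\tau$, and the others are unchanged. The new remainder is $z-te$. We have

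$$t/\|z\|\to1,\qquad\|z-te\|/\|z\|\to0,\qquad t/\lambda_j\to0,$$

so (13) holds again. □

**THEOREM 8**

Let $Q\subset K$ be compact and convex with nonempty interior. The following are equivalent:

(a) The optimal solutions of (7), taken over all finite $D\subset U$, all $w\in\Delta(D)$ and all $q\in\operatorname{int}Q$, form a bounded set.

(b) For each finite $D$, the optimal solutions of (7), taken over all $w\in\Delta(D)$ and all $q\in\operatorname{int}Q$, form a bounded set.

(c) $Q$ is contained in a sharp polytope.

*Proof*

Lemma 6 shows that (c) implies (a), and (a) implies (b) by rescaling.

Assume (b). Fix $D$, and let $LU$ contain the bounded set in (b). Approximating $q\in Q$ from the interior and taking a cluster point of optimal solutions, we see that (7) has an optimal solution in $LU$ for every $w\in\Delta(D)$ and every $q\in Q$. Hence for any $q\in Q$ and $x\in\mathbb R^n$

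$$\max_{w\in\Delta(D)}\ \min_{x'\in LU}\ \sum_{a\in D}w_a\big(\gamma_q(x'-a)-\gamma_q(x-a)\big)\le0.$$

The sum is continuous, linear in $w$ and convex in $x'$, and both sets are compact and convex. By the minimax theorem [9, corollary 37.3.2], a single $x'\in LU$ makes the sum nonpositive for all $w$. This is (12), and lemma 7 gives (c). □

## 5. A dominance theorem for groups of destinations

Consider a finite group $D$ of destinations, with distances measured by $\gamma$, and a finite set $C$ of further destinations, with distances measured by a gauge $\eta$:

$$\min_{x\in\mathbb R^n}\ \sum_{a\in D}w_a\gamma(x-a)+\sum_{c\in C}\omega_c\,\eta(x-c).\tag{15}$$

The weights are nonnegative, with totals $w(D)>0$ and $\omega(C)$. The two sets may overlap. Put

$$s=\max_{x\ne0}\frac{\eta(-x)}{\gamma(x)},\qquad Q=-\frac1s\,\partial\eta(0).$$

Since $h_Q(x)=\eta(-x)/s\le\gamma(x)$, we have $Q\subset K$. In the main case $\eta=\gamma$, the number $s$ is the skewness of [7] and $Q=-K/s$. We call $D$ *dominant* if $s\,\omega(C)\le w(D)$, and *strictly dominant* if this inequality is strict.

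The next lemma links (15) with (7). For norms, compare [3, theorem 6.3].

**LEMMA 9**

Let $w\in\Delta(D)$. If $D$ is strictly dominant, every optimal solution of (15) solves (7) for some $q\in\operatorname{int}Q$.

Conversely, let $x$ solve (7) with $q\in\operatorname{int}Q$. Then $\eta^{\rm d}(-q)<1/s$, and $x$ is the unique optimal solution of (15) for $C=\{x\}$ and any weight $\omega>\eta^{\rm d}(-q)$.

*Proof*

The optimality condition of (15) gives (8) with $q\in-\omega(C)\,\partial\eta(0)$. This set lies in $\operatorname{int}Q$ when $s\,\omega(C)<1$.

Conversely, $q\in\operatorname{int}Q$ means $\eta^{\rm d}(-q)<1/s$. Let $f$ be the first sum in (15). For $y\ne x$,

$$f(y)-f(x)\ge\langle q,y-x\rangle\ge-\eta^{\rm d}(-q)\,\eta(y-x)>-\omega\,\eta(y-x).\qquad\square$$

We recall the definitions of [3], which concern a single gauge $\gamma$ of skewness $s$. A *$\tau$-corruption* of a finite weighted sample moves at most a fraction $\tau$ of the total weight to finitely many arbitrary positions. The weight of a point may be moved in part. The gauge is *uniformly robust* if for each sample one bounded set contains the Fermat–Weber points of all its $\tau$-corruptions, for all $\tau<1/(1+s)$. The number $1/(1+s)$ is the breakdown point [3, corollary 4.2].

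**THEOREM 10**

For any gauges $\gamma$ and $\eta$ on $\mathbb R^n$ the following are equivalent:

(A) There is a number $\kappa$, depending on the gauges only, with the following property. If $D$ is dominant and $D\subset b+rU$ for some $b\in\mathbb R^n$ and $r\ge0$, then (15) has an optimal solution in $b+\kappa rU$. If $D$ is strictly dominant, all optimal solutions lie there.

(B) For each finite $D$ there is a bounded set containing at least one optimal solution of every problem (15) in which $D$ is strictly dominant.

(C) $Q$ is contained in a polytope all of whose points are sharp points of $K$.

When $\eta=\gamma$, they are also equivalent to:

(D) $\gamma$ is uniformly robust.

*Proof*

Assume (C), and let $\kappa$ be a bound in theorem 8(a). Normalise $w(D)=1$, and let $D$ be strictly dominant. By lemma 9, an optimal $x$ solves (7) for some $q\in\operatorname{int}Q$. For $r>0$, the point $(x-b)/r$ then solves (7) for the set $(D-b)/r\subset U$, so $\|x-b\|\le\kappa r$. The case $r=0$ follows by letting $r$ decrease to 0.

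If $D$ is only dominant, multiply all $\omega_c$ by $\theta<1$ and let $\theta\to1$. The optimal solutions stay in $b+\kappa rU$, and any cluster point is optimal for the original weights. This proves (A).

Clearly (A) implies (B). By the second part of lemma 9, (B) implies theorem 8(b), and hence (C).

Now let $\eta=\gamma$. In a $\tau$-corruption with $\tau<1/(1+s)$, the weight left in place is strictly dominant. So (A) implies (D).

Finally assume (D). We verify theorem 8(b) for a set $D$ of $m$ points. Choose a finite $W\subset\Delta(D)$ such that each $w\in\Delta(D)$ differs from some $w'\in W$ by less than $1/(sm)$ in every coordinate. To each $w'\in W$ associate the sample on $D$ with weights $w'_a+1/(sm)$. Its total weight is $T=1+1/s$.

Let $x$ solve (7) for some $w\in\Delta(D)$ and $q\in\operatorname{int}Q$, and take $w'$ as above. For $\theta>1$ close enough to 1,

$$\theta w_a\le w'_a+\frac1{sm}\ \text{ for all }a\in D,\qquad\frac{T-\theta}{\theta}>\gamma^{\rm d}(-q).$$

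In the sample associated to $w'$, leave weight $\theta w_a$ at each $a$ and move the remaining weight $T-\theta$ to $x$. The fraction moved is $(T-\theta)/T<1/(1+s)$. By lemma 9, $x$ is the unique Fermat–Weber point of this corruption. So $x$ lies in the union of the finitely many bounded sets that (D) provides for these samples. Theorem 8 now gives (C). □

The bound in (A) remains valid when each $c\in C$ has its own gauge $\eta_c\le\eta$, because its proof only uses that the subgradients of these terms lie in $\partial\eta(0)$.

From now on $\eta=\gamma$, so that uniform robustness means any of (A)–(D). Call $v\ne0$ *critical* if $\gamma(-v)=s\gamma(v)$.

**COROLLARY 11**

A gauge that is conical at every critical vector is uniformly robust. A uniformly robust gauge is conical at some critical vector. In particular, for $n\ge2$ no gauge with a strictly convex unit ball is uniformly robust.

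*Proof*

Suppose theorem 8(a) fails. Then there are solutions $x_k$ of (7), with $D_k\subset U$ and $q_k\in\operatorname{int}Q$, such that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to v$. By (10),

$$\gamma(x_k)-\operatorname{diam}K\le\langle q_k,x_k\rangle\le\gamma(-x_k)/s,$$

so $v$ is critical. If $\gamma$ were conical at $v$, lemma 3 would give $\partial\gamma(x_k-a)\subset\partial\gamma(v)$ for all $a\in U$ and all large $k$. By (8), $q_k$ would then lie in $\partial\gamma(v)$, which is part of the boundary of $K$. This contradicts $q_k\in\operatorname{int}Q$.

Next assume (C). By the definition of $s$, the set $Q$ contains a boundary point $p$ of $K$. This point is sharp, and the vector $v$ in (3) is nonzero. By lemma 3, $\gamma$ is conical at $v$. Also $\gamma(v)=\langle p,v\rangle\le\gamma(-v)/s$, so $v$ is critical.

Finally, a gauge that is conical at $v\ne0$ is affine on all short segments starting at $v$. For $n\ge2$ the boundary of its unit ball therefore contains a segment. □

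For the skewed norms of [7] the first condition of corollary 11 is exact.

**COROLLARY 12**

Let $N$ be a norm on $\mathbb R^n$.

(i) $N$ is uniformly robust iff it is polyhedral.

(ii) Let $0<N^{\rm d}(p)<1$. The skewed norm $\gamma(x)=N(x)-\langle p,x\rangle$ is uniformly robust iff $N$ is conical at every $v\ne0$ with $\langle p,v\rangle=N^{\rm d}(p)N(v)$.

*Proof*

(i) Here $Q=K$, so (C) forces $K$ to be a polytope. The converse, already in [3], follows from example 1.

(ii) Put $\rho=N^{\rm d}(p)$. By [7, lemma 8], $s=(1+\rho)/(1-\rho)$. It follows that the vectors in the statement are exactly the critical vectors of $\gamma$. Sufficiency is therefore contained in corollary 11.

For necessity, let $K_0$ be the dual unit ball of $N$, and put $y_0=p/\rho-p$. Then $y_0\in K=K_0-p$, and

$$Q=(K_0+p)/s=y_0+(K-y_0)/s.\tag{16}$$

Let $P$ be a sharp polytope containing $Q$, let $v$ be critical, and put $F=\partial\gamma(v)$. Since $\langle y_0,v\rangle=\gamma(v)$, we have $y_0\in F$. By (16), $Q$ meets $\operatorname{ri}F$. Sharpness of a common point gives a vector $v_0$ with $\partial\gamma(v_0)=F$ and

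$$\operatorname{dist}(y,F)\le\langle v_0,y_0-y\rangle\quad\text{for all }y\in K.$$

At each vertex $y$ of $P$, either $\langle v,y_0-y\rangle>0$, or $y\in F$ and both $\langle v,y_0-y\rangle$ and $\langle v_0,y_0-y\rangle$ vanish. So for some $M>0$ the inequality

$$\langle v_0,y_0-y\rangle\le M\langle v,y_0-y\rangle$$

holds at all vertices of $P$. It then holds on $Q$, and by (16) on $K$. By lemma 3, $\gamma$ is conical at $v$, and so is $N$. □

**EXAMPLE 2**

The inclined plane distance of Hodgson et al. [5], flight time in a steady wind, and the asymmetric Euclidean distance of Drezner and Wesolowsky [4] all have elliptic unit balls (see [7]). By corollary 11, each admits a fixed finite group which, although strictly dominant, lets the unique optimum go arbitrarily far away as the weights and the other destinations vary. The asymmetric rectilinear distance of [4] is polyhedral and satisfies (A).

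**EXAMPLE 3**

Let $N$ be the planar norm whose unit ball is the convex hull of $U$ and $\pm(2,0)$, and let $p=(1/4,0)$. Then $N^{\rm d}(p)=1/2$ and $s=3$. The critical vectors are the positive multiples of $(1,0)$. Near them $N$ is the maximum of two linear functions, hence conical. So this skewed norm is uniformly robust without being polyhedral. The planar converse in [3] is worded for gauges in the abstract of that paper; the example shows that it has to be read as a statement about norms.

**EXAMPLE 4**

A uniformly robust gauge can even be smooth. Let $g(t)=(1+t)(2-t)(5-t)$ and

$$K=\{y\in\mathbb R^2\mid-1\le y_1\le2,\ |y_2|\le g(y_1)\}.$$

As $g$ is strictly concave on $[-1,2]$ and vanishes at both ends, $K$ is strictly convex. So $\gamma=h_K$ is differentiable away from the origin.

The set $-K/2$ is given by $-1\le y_1\le1/2$ and $|y_2|\le g(-2y_1)/2$, and

$$\tfrac12g(-2t)=(1+t)\big(9-4(1+t)^2\big),\qquad g(t)-\tfrac12g(-2t)=(1+t)(5+t+5t^2).$$

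Thus $-K/2$ lies in $K$ and meets its boundary only at the corner $y_0=(-1,0)$. Hence $s=2$ and $Q=-K/2$.

The part of $Q$ with $y_1\le0$ lies in the triangle $-1\le y_1\le0$, $|y_2|\le9(1+y_1)$. This triangle consists of the sharp point $y_0$ and of interior points of $K$. The rest of $Q$ is covered by finitely many squares in $\operatorname{int}K$. By lemma 2, (C) holds.

All nonzero vectors of $V(y_0)$ are critical. At those on the boundary of this cone $\gamma$ is smooth but not locally linear, hence not conical. So for general gauges the sufficient condition of corollary 11 is not necessary.

**EXAMPLE 5**

Neither ingredient of (C) suffices alone. First take $N(x)=\|x\|+|x_1|$ in the plane and $p=(0,1/2)$. By (16), $Q$ meets the boundary of $K$ only in the relative interior of one edge, so a polygon fits between $Q$ and $K$. But $N$ is not conical at the critical vector $(0,1)$, so the skewed norm is not uniformly robust.

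Next let the dual unit ball of $N$ be a symmetric lens, the intersection of two discs, and let $p$ be half of one of its corners. Now $Q$ meets the boundary of $K$ only at the corner $y_0$, so every point of $Q$ is sharp. As in example 4, $N$ is not conical at the nonzero boundary vectors of $V(y_0)$. By corollary 12 this skewed norm is not uniformly robust either.

## References

[1] J.V. Burke and M.C. Ferris, Weak sharp minima in mathematical programming, SIAM J. Control Optim. 31(1993)1340–1359.

[2] L.M. Cabrer and D. Mundici, Severi–Bouligand tangents, Frenet frames and Riesz spaces, Adv. Appl. Math. 64(2015)1–20.

[3] A. Comăneci and F. Plastria, Breakdown points of Fermat–Weber problems under gauge distances, arXiv:2306.13424, version of December 2024.

[4] Z. Drezner and G.O. Wesolowsky, The asymmetric distance location problem, Transp. Sci. 23(1989)201–207.

[5] M.J. Hodgson, R.T. Wong and J. Honsaker, The p-centroid problem on an inclined plane, Oper. Res. 35(1987)221–233.

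[6] H.P. Lopuhaä and P.J. Rousseeuw, Breakdown points of affine equivariant estimators of multivariate location and covariance matrices, Ann. Statist. 19(1991)229–248.

[7] F. Plastria, On destination optimality in asymmetric distance Fermat–Weber problems, Ann. Oper. Res. 40(1992)355–369.

[8] F. Plastria, Asymmetric distances, semidirected networks and majority in Fermat–Weber problems, Ann. Oper. Res. 167(2009)121–155.

[9] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).

[10] C. Witzgall, Optimal location of a central facility, mathematical models and concepts, Report 8388, National Bureau of Standards (1964).
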